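# Complexity of the Most Probable String by Way of Incomplete Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the most probable string of a hidden Markov model, probabilistic automaton, or probabilistic context-free grammar has been known to be NP-hard since the 1990s. A matching upper bound has been missing, because the answer may be too long to write down. We determine the complexity of this problem when the required number of bits of precision is part of the input. For each nonterminal, we consider the infinite sequence that greedy decoding produces when it may never select the termination token. We prove that derivations of a probable string follow these sequences except near a few positions. It follows that a string of length $N$ and probability $p$ under a grammar with $r$ rules has a straight-line program of size $O((r+\log\frac1p)\log^2 N)$. Using this structure, we show that the problem is NP-complete for automata and hidden Markov models, and $\mathrm{NP}^{\mathrm{PP}}$-complete for context-free grammars.

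## 1 Introduction

The probability of a string under a latent-state model is a sum over derivations. A best derivation can be found by dynamic programming, but finding a best *string*, also called a consensus string, is NP-hard (Sima'an, 1996; Goodman, 1998; Casacuberta and de la Higuera, 2000; Lyngsø and Pedersen, 2002). Goodman (1998, §3.6.1) proved NP-completeness for hidden Markov models when the length is prescribed. He pointed out that otherwise the best string could be exponentially long, so guessing and checking it does not place the problem in NP.

The best upper bounds we know of are far above NP. For automata, de la Higuera and Oncina (2013) find the best string in time polynomial in the inverse of its probability, which is exponential in the input size. For grammars, there is a similar algorithm under a length restriction (de la Higuera and Oncina, 2014), and the unrestricted problem is known to be computable (de la Higuera et al., 2014).

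Our tool comes from neural text generation. Welleck et al. (2020) showed that an *incomplete* decoding algorithm, which considers only some tokens at each step, can exclude the termination token forever. It then produces an infinite sequence of probability zero from a model that terminates with probability one. They develop ways to prevent this. We cause it deliberately, in both directions for each nonterminal, and use the resulting sequences as a dictionary.

Our main finding is that this dictionary describes every probable string. Suppose that, in order to spell a target string, a constituent must leave its greedy sequence. It is at least as likely to stay on that sequence and emit a wrong letter, so few such departures can succeed. Excluding the termination token is essential here, since a constituent that merely stops has not yet made an error.

The result is a compression bound that depends only polylogarithmically on the length. Classical comparisons of Lempel–Ziv coding with finite-state sources (Plotnik et al., 1992) have redundancy terms that are too large for exponentially long strings. Encoding one derivation, as in Naganuma et al. (2020), does not suffice either. Under $S\to SS\mid a$ with equal probabilities, $a^N$ has probability $\Theta(N^{-3/2})$, while each of its derivations has probability $2^{1-2N}$.

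We use compressed strings as witnesses, as Plandowski and Rytter (1998) did for word equations. This gives NP-completeness for automata. For grammars, we also show how to evaluate a compressed witness with a counting oracle, and we prove a matching lower bound. Both classifications allow exponentially small error. For exact comparison with a threshold we improve the upper bounds but do not obtain completeness (Remark 4.1).

## 2 Background

We write $w[i..j]$ for a factor of $w$ and $\varepsilon$ for the empty word. Logarithms are binary.

### 2.1 Probabilistic Grammars

**Definition 2.1 (Grammar).** A grammar $G$ has an alphabet $\Sigma$, $n$ nonterminals including a start symbol $S$, and $r$ rules of the forms $A\to BC$ and $A\to a$. The rules for each nonterminal have rational probabilities, written in binary, that sum to one.

Any probabilistic context-free grammar without empty rules can be put in this form in polynomial time. The nodes of a derivation tree are labelled by nonterminals, and its *weight* is the product of its rule probabilities. Let $P_A(y)$ be the total weight of finite trees with root $A$ and yield $y$, and let $P=P_S$. The grammar is *consistent* if every $P_A$ has total mass one.

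**Definition 2.2 (Automaton).** An automaton is a grammar with rules $A\to aB$ and $A\to a$. In the first form, $a$ abbreviates a nonterminal that only emits $a$.

Probabilistic finite automata with stopping probabilities, and hidden Markov models with an end state, take this form after appending an end marker and eliminating silent transitions.

**Definition 2.3 (Most probable string).** An instance of MPS consists of a grammar and binary rationals $0\le p_0<p_1\le1$. The task is to distinguish $\max_w P(w)\ge p_1$ from $\max_w P(w)\le p_0$.

The length of $w$ is unrestricted, and $p_1-p_0$ may be exponentially small. This promise problem is the decision form of computing $\max_w P(w)$ to a requested number of bits.

### 2.2 Compressed Strings

**Definition 2.4 (Straight-line program).** A straight-line program (SLP) is an acyclic grammar with one rule per nonterminal. It generates a single string.

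**Definition 2.5 (Substring complexity).** Let $d_k(w)$ be the number of distinct factors of $w$ of length $k$, and let $\delta(w)=\max_k d_k(w)/k$.

We use two known facts. First, a string of length $N\ge2$ has an SLP of size $O(\delta\log^2N)$ (see Kociumaka et al., 2023, §II). Second, for strings given by SLPs, one can in polynomial time extract factors, test equality, locate one string in another, and compute the least period (Plandowski, 1994; Lifshits, 2007).

## 3 Structure of a Probable String

In this section we may assume that $G$ is consistent. Otherwise, delete the nonterminals that have no finite tree and condition on finiteness. This gives a consistent grammar, possibly with irrational probabilities (Chi, 1999). The weights of all finite trees from $S$ are multiplied by the same constant, which is at least one, so the statements below transfer back to $G$.

**Length.** A probable string is at most exponentially long.

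**Lemma 3.1.** *If $P(w)\ge p>0$, then $|w|\le(3n/p)^n$.*

The proof is in Appendix B.

**Decoding without termination.** View $P_A$ as an autoregressive model. After a prefix $x$, the letter $a$ has probability proportional to $P_A(xa\Sigma^*)$, and the termination token has probability proportional to $P_A(x)$. We run the incomplete decoder that is greedy among letters and ignores termination.

**Definition 3.1 (Greedy sequences).** The infinite sequence $\pi_A$ is defined by
$$\pi_A[k+1]=\arg\max_{a\in\Sigma}P_A(\pi_A[1..k]\,a\,\Sigma^*),$$
with ties broken in a fixed order. The left-infinite sequence $\sigma_A$ is defined in the same way, decoding from right to left.

These sequences are used only in the analysis and are never computed.

**Definition 3.2 (Deviations and marks).** Consider a node labelled $A$ whose yield occupies positions $i,\dots,i'$. If the yield is not a prefix of $\pi_A$, the node has the *left deviation* $[i,j]$, where $j$ is the position of the first mismatch. *Right deviations* $[j,i']$ are defined symmetrically using $\sigma_A$. A set $M$ of positions *marks* a tree if it meets every deviation.

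**Remark 3.1.** If $M$ marks a tree, then every prefix of the yield of an $A$-node that avoids $M$ is a prefix of $\pi_A$. Every suffix that avoids $M$ is a suffix of $\sigma_A$.

**Theorem 3.2 (Few marks suffice).** *For every string $w$ and integer $b\ge1$, the trees with yield $w$ that cannot be marked by $4b-2$ or fewer positions have total weight at most $2^{1-b}$.*

*Proof.* Generate a random tree by leftmost derivation, and let $Y$ be its yield. When a node is about to be expanded, its label $A$, its starting position, and its ancestors are known. Conditionally on the past, its yield has law $P_A$.

Fix $m\ge0$ and condition on the history up to the emission of letter $m$. For $m<j\le|w|$, define two events:

- $D^m_j$: we have $Y[1..j]=w[1..j]$, and there is a left deviation $[i,j]$ with $i>m$.
- $X_j$: we have $Y[1..j-1]=w[1..j-1]$, and $Y[j]$ exists and differs from $w[j]$.

We claim that $\Pr(D^m_j)\le\Pr(X_j)$.

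Say that a node with label $A$ and start $i$ is *aimed at $j$* if $m<i\le j$, the letters emitted before it agree with $w$, and the first mismatch between $w[i..]$ and $\pi_A$ is at position $j$ of $w$. Call it *leading* if, in addition, no proper ancestor is aimed at $j$. Both properties are known before the node is expanded.

For a leading node $\nu$, let $E_\nu$ be the event that its yield begins with $w[i..j]$. Let $F_\nu$ be the event that its yield begins with $\pi_A[1..j-i+1]$. These two words differ only in their last letter, and the second ends with the greedy letter. Hence, given the past, $F_\nu$ is at least as likely as $E_\nu$.

If $D_j^m$ occurs, the deviating node is aimed at $j$. The highest aimed node on the path to it is leading and satisfies $E_\nu$. On the other hand, $F_\nu$ implies $X_j$. Leading nodes are not nested, so at most one of them covers position $j$, and at most one $F_\nu$ occurs. Summing over node addresses gives
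$$\Pr(D_j^m)\le\sum_\nu\Pr(\nu\text{ leading},E_\nu)\le\sum_\nu\Pr(\nu\text{ leading},F_\nu)\le\Pr(X_j).$$

The events $X_j$ are disjoint. The conditional expected number of $j$ for which $D^m_j$ occurs is therefore at most one, and there are two such $j$ with conditional probability at most $1/2$.

We now iterate, as in Khasminskii's lemma. Set $\tau_0=0$, and let $\tau_{k+1}$ be the second smallest $j$ for which $D_j^{\tau_k}$ occurs, or $\infty$ if there is none. The event $D_j^m$ is decided when letter $j$ is emitted, so these are stopping times and $\Pr(\tau_b<\infty)\le2^{-b}$.

Suppose that $Y=w$ and the tree has $2b$ pairwise disjoint left deviations. By induction, $\tau_k$ is at most the right endpoint of the $2k$-th, so $\tau_b<\infty$. Such trees thus have weight at most $2^{-b}$. The mirrored grammar gives the same bound for right deviations. Finally, a family of intervals with no $2b$ pairwise disjoint members can be pierced by $2b-1$ points. ∎

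**Compressibility.** The next theorem extends the bound on distinct factors of an SLP (Charikar et al., 2005) to probabilistic grammars.

**Theorem 3.3 (Probable strings are compressible).** *If $P(w)\ge p>0$, then*
$$\delta(w)\le r+4\log(1/p)+6 .$$
*Consequently, if $N=|w|\ge2$, then $w$ has an SLP of size $O((r+\log\frac1p)\log^2N)$. This size is polynomial in $r$ and $\log\frac1p$.*

*Proof.* Take $b=\lfloor\log(1/p)\rfloor+2$, so that $2^{1-b}<p$. By Theorem 3.2, some tree with yield $w$ is marked by a set $M$ with $|M|\le4\log(1/p)+6$.

Clearly $d_1(w)\le r$. For $k\ge2$, at most $k|M|$ windows of length $k$ meet $M$. For any other window, let $A\to BC$ be the rule at the lowest node covering it. The window consists of a nonempty suffix of the left child's yield and a nonempty prefix of the right child's yield. By Remark 3.1, these are a suffix of $\sigma_B$ and a prefix of $\pi_C$. The contents of the window are thus determined by the rule and one of $k-1$ offsets, so
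$$d_k(w)\le k|M|+(k-1)r.$$
The remaining claims follow from §2.2 and Lemma 3.1. ∎

## 4 Finding the Most Probable String

By Theorem 3.3, every positive instance of MPS has a witness with an SLP of polynomial size. It remains to check the probability of this witness.

### 4.1 Automata

**Theorem 4.1.** *MPS for automata is NP-complete.*

*Proof.* Hardness is known for acyclic models (Lyngsø and Pedersen, 2002). Their string probabilities have a common denominator of polynomial bit length, which supplies the gap between $p_0$ and $p_1$.

For membership, guess an SLP for $w$ and let $N=|w|$. After adding a final state, $P(w)$ is an entry of a product $W_{w[1]}\cdots W_{w[N]}$ of substochastic matrices of dimension at most $n+1$. Evaluate this product along the SLP, rounding entries down to $s$ bits.

All computed matrices remain substochastic. In the maximum row-sum norm, the error of a product is therefore at most the sum of the errors of its two factors, plus $(n+1)2^{-s}$. The final error is at most $2N(n+1)2^{-s}$, which is below $(p_1-p_0)/4$ for a polynomially large $s$. Accept if the result exceeds $(p_0+p_1)/2$. ∎

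A shortest accepting path shows that the optimum, if nonzero, is at least $2^{-\mathrm{poly}(|G|)}$. Binary search with an NP oracle therefore finds an SLP for a string within a factor $1-2^{-t}$ of optimal, in time polynomial in $|G|$ and $t$.

### 4.2 Context-Free Grammars

The inside algorithm takes exponential time on a compressed string. Instead, we guess a certificate that selects a family of trees with a short description, and we sum over that family.

Let $\operatorname{per}(y)$ be the least period of a nonempty word $y$. The *ends* of $y$ are its prefix and its suffix of length $\operatorname{per}(y)$. They are primitive, meaning that they are not proper powers. For primitive words $u,v$, let
$$R(u,v)=\{y: uy=yv\}.$$
By convention, $R(\varepsilon,\varepsilon)=\{\varepsilon\}$ and $R(u,\varepsilon)=R(\varepsilon,u)=\emptyset$. Appendix A lists the properties of these sets.

**Definition 4.1 (Certificate).** A certificate for $w$ consists of:

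- a set $\mathcal U$ of primitive factors of $w$, given by their positions;
- a nonempty list $\chi_1,\dots,\chi_h$ of pairs $(\varphi,\psi)$ of partial maps from nonterminals to $\mathcal U\cup\{\varepsilon\}$;
- an integer $K$, written in unary.

A word is *listed* if both of its ends lie in $\mathcal U$. A tree is *tame* if every node has a listed yield. A node is *wild* if its subtree is not tame. Every ancestor of a wild node is wild.

**Definition 4.2 (Smooth step).** A *step* is a node with exactly one wild child. Let $A$ and $C$ be the labels of the step and of that child. The step's yield is $\lambda y\rho$, where $y$ is the wild child's yield and exactly one of $\lambda,\rho$ is empty. The step is *$(\varphi,\psi)$-smooth* if both maps are defined at $A$ and $C$, and
$$\lambda\in R(\varphi(A),\varphi(C)),\qquad \rho\in R(\psi(C),\psi(A)).$$

**Definition 4.3 (Skeleton).** A *spine* is a maximal chain of steps. Scan each spine downwards, starting with $\chi_1$ as the current pair. A step that is not smooth for the current pair is a *break*. After each break, move to the next pair in cyclic order. The *skeleton* consists of the breaks and the wild nodes that are not steps.

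This scan gives each tree exactly one skeleton, which will prevent double counting. Let $\Lambda$ be the total weight of trees with yield $w$ and at most $K$ skeleton nodes. For every certificate, $\Lambda\le P(w)$.

**Lemma 4.2.** *For every $w$ and $b\ge1$, some certificate of size polynomial in $n$, $b$ and $\log|w|$ satisfies $\Lambda\ge P(w)-2^{1-b}$.*

**Lemma 4.3.** *Given $G$, an SLP for $w$, a certificate, and $t$ in unary, $\Lambda$ can be computed within $2^{-t}$ in polynomial time with a #P oracle.*

Both proofs are in Appendix C.

**Theorem 4.4.** *MPS for grammars is in $\mathrm{NP}^{\mathrm{PP}}$.*

*Proof.* Choose $b$ and $t$ so that $2^{1-b}$ and $2^{-t}$ are at most $(p_1-p_0)/8$. Guess an SLP and a certificate of the sizes given by Theorem 3.3 and Lemma 4.2. Check that the certificate is well formed, approximate $\Lambda$ by Lemma 4.3, and accept if the result exceeds $(p_0+p_1)/2$.

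On a positive instance some guess succeeds. On a negative instance every guess has $\Lambda\le p_0$ and fails. Finally, $\mathrm{NP}^{\#\mathrm P}=\mathrm{NP}^{\mathrm{PP}}$. ∎

**Remark 4.1 (Exact thresholds).** Theorem 3.3 also applies to the exact question of whether some $w$ has $P(w)\ge p$. Let $D$ be a common denominator of the rule probabilities.

For automata, an SLP for $w$ gives polynomial-size integer circuits for $D^N$ and $D^NP(w)$. The question is therefore in $\mathrm{NP}^{\mathrm{PosSLP}}$, where PosSLP is the sign problem for such circuits. In particular, it lies in the counting hierarchy (Allender et al., 2009).

For grammars, the inside algorithm computes $D^{2N-1}P(w)$ by a uniform circuit of size and degree polynomial in $|G|+N$. Such circuits can be evaluated in NC (Miller et al., 1988), hence in space polylogarithmic in $|G|+N$. Enumerating SLPs places the question in PSPACE.

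## 5 A Matching Lower Bound

We now show that the counting oracle is necessary.

**Theorem 5.1.** *MPS for grammars is $\mathrm{NP}^{\mathrm{PP}}$-complete. Hardness holds for acyclic grammars over one letter.*

*Proof.* Membership is Theorem 4.4. For hardness, we are given a 3-CNF formula $\Phi(x,y)$ and an integer $1\le\theta\le2^{|y|}$. Let $s(x)$ count the assignments $y$ that satisfy $\Phi(x,y)$. Deciding whether $\max_xs(x)\ge\theta$ is $\mathrm{NP}^{\mathrm{PP}}$-hard, by the completeness of E-MAJSAT (Littman et al., 1998) and the parsimonious translation to 3-CNF.

Let each variable choose a uniform bit. Independently, let each clause choose a uniform satisfying assignment of its own variables. All joint choices have the same probability $c$. Let $Q$ be the least power of two with $Q\ge2/c$, and let $I$ be the number of variable–clause incidences.

We form a random vector. It has one coordinate for each variable in $x$, holding that variable's bit, and two coordinates for each incidence. If the variable chose $\alpha$ and the clause assigned it $\beta$, these two coordinates hold
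$$(Q-1,Q-1)+Ue_\alpha-U'e_\beta .$$
Here $e_0,e_1$ are the unit vectors, and $U,U'$ are fresh independent uniform elements of $\{0,\dots,Q-1\}$.

If $\alpha=\beta$, the most likely value of this pair is $(Q-1,Q-1)$, with probability $1/Q$. If $\alpha\ne\beta$, every value has probability at most $1/Q^2$. Joint choices that agree at all incidences correspond bijectively to satisfying assignments. Hence the largest probability of a vector with a given $x$-part lies between $c\,s(x)Q^{-I}$ and
$$c\,s(x)Q^{-I}+Q^{-I-1}\le c\,(s(x)+\tfrac12)Q^{-I}.$$
We take $p_1=c\theta Q^{-I}$ and $p_0=c(\theta-\frac12)Q^{-I}$.

Encode the vector injectively as an integer in base $2Q$. This integer is a sum of independent nonnegative contributions. Each variable contributes its own coordinate, if any, and its terms $Ue_\alpha$. Each clause contributes its terms $(Q-1,Q-1)-U'e_\beta$.

Given the choice made by a variable or clause, its contribution is a nonnegative constant plus independent fair bits multiplied by powers of two. The number of summands does not depend on the choice. Adding one to every summand therefore makes all of them positive and shifts the total by a constant.

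A word $a^m$ has an SLP of size $O(1+\log m)$. Using concatenation for sums and probabilistic rules for choices, we obtain a polynomial-size acyclic grammar whose output is $a$ raised to this total. ∎

By Toda's theorem, MPS for grammars is not in the polynomial hierarchy unless the hierarchy collapses.

## 6 Future Directions

We leave open whether exact comparison with a threshold is in NP for automata. The length of the witness is no longer an obstacle. What remains is the numerical problem of comparing an entry of a compressed matrix product with a rational that may be extremely close to it.

Grammars with empty rules are a second direction. Removing those rules can introduce irrational probabilities, which Lemma 4.3 does not handle.

## 7 Conclusion

We used the non-terminating decodings studied by Welleck et al. (2020) to describe the probable strings of a probabilistic grammar. Most derivations of such a string follow these decodings away from a few marked positions, which makes the string compressible and its probability certifiable. At any requested precision, the most probable string problem is NP-complete for automata and $\mathrm{NP}^{\mathrm{PP}}$-complete for context-free grammars.

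## A Additional Background

**Periodic words.** The Fine–Wilf theorem states that a word with periods $q,q'$ and length at least $q+q'$ has period $\gcd(q,q')$.

For primitive $u,v$, the set $R(u,v)$ is empty unless $v$ is a rotation of $u$. In that case it consists of the prefixes of $uuu\cdots$ whose length is congruent, modulo $|u|$, to the unique shift taking $u$ to $v$. We use the following standard consequences.

- **(W1)** $R(u,v)$ contains at most one word of each length, and $R(u,x)R(x,v)\subseteq R(u,v)$.
- **(W2)** If $y_1y_2\in R(u,v)$, there is a unique rotation $x$ of $u$ with $y_1\in R(u,x)$ and $y_2\in R(x,v)$.
- **(W3)** A word with ends $u,v$ lies in $R(u,v)$. A word in $R(u,v)$ of length at least $2|u|$ has ends $u,v$.

**Counting trees.** Consider any context-free grammar, and prescribe the number $c_e$ of uses of each rule $e$. Let $\zeta_X$ be the total count of rules for $X$. Let $k_{XZ}$ be the total number of occurrences of $Z$ on their right-hand sides, with multiplicity.

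There are no derivation trees with these counts unless $\zeta_Z=\mathbf 1[Z\text{ is the start}]+\sum_Xk_{XZ}$ for all $Z$. In that case their number is
$$\det\big(\zeta_X\mathbf 1[X=Z]-k_{XZ}\big)\;\frac{\prod_X(\zeta_X-1)!}{\prod_ec_e!},\tag{1}$$
where $X,Z$ range over the nonterminals with positive count.

This is an instance of the multivariate Lagrange formula (Good, 1960). Let $\phi_X(x)=\sum_es_ex^{\mathrm{rhs}(e)}$, summed over the rules for $X$, with terminals omitted. The formula gives the number of trees as the coefficient of $s^cx^\zeta$ in
$$x_{\rm start}\det\Big(\mathbf 1[X=Z]\,\phi_X^{\zeta_X}-\zeta_X^{-1}x_Z\,\partial_Z\phi_X^{\zeta_X}\Big).$$
Extracting the powers of $s$ row by row gives (1). Haase et al. (2017) use the analogous count for paths of a Markov chain.

## B Proof of Lemma 3.1

For a node $\nu$, let $D(\nu)$ be the number of nodes in its subtree that share its label, including $\nu$. We first show that a random tree with root $A$ and yield $Y$ satisfies
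$$\mathbb E\big[D(\text{root})\,\mathbf 1[|Y|=\ell]\big]\le1\quad\text{for every }\ell.\tag{2}$$

A *context* is a tree with root $A$ in which one leaf is an unexpanded $A$. Let $\gamma_j$ be the total weight of contexts with $j$ letters, so $\gamma_0=1$. Composing $k$ contexts with $j$ letters each is injective, because the number of letters outside the current subtree strictly increases along the path to the hole. Thus $\gamma_j^k\le\gamma_{kj}$.

Now fill the hole with a fixed tree of weight $\omega>0$ and yield length $\ell_0$. This maps contexts injectively to trees with a distinguished node, so $\gamma_m\omega\le2(m+\ell_0)$. Hence $\gamma_j^k=O(k)$, which forces $\gamma_j\le1$. The left side of (2) equals $\sum_j\gamma_jP_A(\Sigma^{\ell-j})$, and is therefore at most one.

Next consider a random tree from $S$, and let $N=|w|$. The *level* of a node is the number of distinct labels on the path from the root to it, inclusive. A node is *fresh* if no proper ancestor has its label. Let $F_i$ be the number of fresh nodes of level $i$, and let $Z_i$ be the sum of $D(\nu)$ over them.

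These nodes are not nested. Given the rest of the tree, their subtrees are independent random trees with the corresponding root labels. Conditioning on all but one of them and applying (2) gives
$$\mathbb E\big[(Z_i/F_i)\,\mathbf 1[|Y|=N]\big]\le1,$$
where $0/0=0$. Sum over $i\le n$. Since $\Pr(|Y|=N)\ge p$, some tree with $N$ letters has $Z_i\le\kappa F_i$ for all $i$, where $\kappa=n/p$.

In this tree, put $T_i=Z_1+\dots+Z_i$. Every node of level at most $i$ is counted in $T_i$, through the highest node on its path with the same label. The parent of a fresh node of level $i+1$ has level $i$, so $F_{i+1}\le2T_i$. Thus $T_1\le\kappa$ and $T_{i+1}\le3\kappa T_i$, and $N\le T_n\le(3\kappa)^n$. ∎

## C Proofs for Section 4

Throughout, $N=|w|$ and $L=1+\log N$.

### Proof of Lemma 4.2

**The certificate.** Call a nonempty factor of $w$ *$A$-conforming* if it is both a prefix of $\pi_A$ and a suffix of $\sigma_A$. Let $\mathcal U$ contain:

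1. every primitive $u$ such that $u^3$ is a factor of $w$ and is a prefix of some $\pi_A$ or a suffix of some $\sigma_A$;
2. the ends of every conforming word $y$ with $|y|<3\operatorname{per}(y)$.

Every conforming word is then listed.

Suppose that $u,u'$ are primitive, that both cubes are prefixes of $\pi_A$, and that $|u|<|u'|\le2|u|$. The Fine–Wilf theorem, applied to $u^3$, contradicts the primitivity of $u'$. The same holds for $\sigma_A$, so item 1 contributes $O(nL)$ words.

For item 2, let $y,y'$ be two such $A$-conforming words with $|y|<|y'|$. Then $y$ is both a prefix and a suffix of $y'$, so $|y'|-|y|\ge\operatorname{per}(y')>|y'|/3$. The lengths grow geometrically, and $|\mathcal U|=O(nL)$.

For $q\ge1$, define $\varphi_q(A)=\pi_A[1..q]$ whenever this word is primitive and its cube is both a prefix of $\pi_A$ and a factor of $w$. Let $\varphi_0$ be constantly $\varepsilon$. Only $O(nL)$ of these maps have nonempty domain. Define $\psi_q$ symmetrically from the $\sigma_A$. List all pairs $(\varphi_q,\psi_{q'})$ of maps with nonempty domain, so that $h=O(n^2L^2)$.

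By Theorem 3.2, it suffices to bound the skeleton of a tree that is marked by a set $M$ with $|M|<4b$.

**Few spines.** A wild node with no wild child has an unlisted yield. That yield is not conforming, so it contains a mark. Such nodes are disjoint, and there are fewer than $4b$ of them. Hence fewer than $8b$ wild nodes are not steps. Each spine ends directly above one of these, so there are fewer than $8b$ spines.

**Few breaks on a spine.** Let $\nu_1,\dots,\nu_d$ be a spine, and let $\nu_{d+1}$ be the wild child of $\nu_d$. Let $\nu_s$ have label $A_s$ and start $i_s$. The word to the left of the wild child at step $s$ is $\lambda_s=w[i_s..i_{s+1}-1]$.

Let $j_s$ be the least element of $M\cup\{i_{d+1}\}$ that is at least $i_s$, and put $z_s=w[i_s..j_s-1]$. This is an unmarked prefix of the yield of $\nu_s$, and hence a prefix of $\pi_{A_s}$.

Group the indices by the values of $j_s$ and $\lfloor\log_{4/3}|z_s|\rfloor$, treating length zero as a separate value. This gives $O(bL)$ groups of consecutive indices. In a group of empty words, all starts coincide. In any other group there is a $k$ with $k\le|z_s|<4k/3$ throughout, and later words are suffixes of earlier ones. Split such a group at the first index $s^*$, if any, with $q=\operatorname{per}(z_{s^*})<k/3$.

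*Before $s^*$.* Suppose that $s<s'$ have the same label and different starts. Then $z_{s'}$ is a proper prefix and suffix of $z_s$, so $z_s$ has a period below $k/3$. This is impossible before $s^*$. Thus at most $n$ different starts occur. Steps between nodes with equal starts satisfy the left smoothness condition for $\varphi_0$.

*From $s^*$ on.* Each $z_s$ is a suffix of $z_{s^*}$ of length greater than $3q$. It therefore begins with the cube of a primitive word of length $q$, and this word is $\varphi_q(A_s)$. For consecutive indices in this part, $z_s=\lambda_sz_{s+1}$ has period $q$. Writing its first $|\lambda_s|+q$ letters in two ways gives
$$\varphi_q(A_s)\,\lambda_s=\lambda_s\,\varphi_q(A_{s+1}),$$
which is the left smoothness condition for $\varphi_q$.

Apply the mirrored argument on the right and take the common refinement. Apart from $O(nbL)$ individual steps, the spine consists of $O(nbL)$ stretches, each smooth for one pair in our list. A stretch contains fewer than $h$ breaks, since no further break occurs in it once the scan reaches that pair. Thus $K=O(hnb^2L)$ suffices. ∎

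### Proof of Lemma 4.3

Let $f(A,y)$ be the total weight of tame trees with root $A$ and yield $y$. For $u,v\in\mathcal U$, call $y\in R(u,v)$ *long* for this pair if $|y|\ge4|u|$, and *short* if $0<|y|<4|u|$. The *table* consists of the values $f(A,y)$ for short words $y$. It has at most $4n|\mathcal U|^2$ entries. All words below have polynomial-size SLPs, so the tests on them take polynomial time by §2.2.

An *explicit sum* is a sum, indexed by bit strings of polynomial length, whose terms can be written down in polynomial time as formal products. Each factor is a nonnegative rational, a factorial or its reciprocal, or a power of a rule probability or table entry. Factorial arguments and exponents are written in binary. Uniform exponential sums and polynomial products of explicit sums are again explicit.

**Step 1: long words.** We build a weighted grammar with nonterminals $\langle A,u,v\rangle$, where $u,v\in\mathcal U$ are rotations of each other. A *filler* for $(B,u,x)$ is either the nonterminal $\langle B,u,x\rangle$ or a short word $y\in R(u,x)$. A short word contributes a factor $f(B,y)$ and a *cost* $|y|$.

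For each rule $A\to BC$ and each rotation $x\in\mathcal U$ of $u$, let $\langle A,u,v\rangle$ rewrite to any filler for $(B,u,x)$ followed by any filler for $(C,x,v)$. The weight is the original rule probability times the factors of the short words. Omit the rules with two short words of total length below $4|u|$.

Consider derivations from $\langle A,u,v\rangle$, with each short word expanded into a tame tree. These correspond bijectively to the tame trees from $A$ whose yield is long in $R(u,v)$. In one direction, each auxiliary nonterminal derives a long word by (W1) and induction, and long words are listed by (W3). In the other direction, the root split of a tame tree determines $x$ by (W2). One part has length at least $2|u|$, so it has $x$ as an end. That part is listed, so $x\in\mathcal U$, and we recurse on the long parts.

By (W1), the total cost determines the yield. Thus for long $y$, the value $f(A,y)$ is the total weight of derivations of cost $|y|$. Such derivations use at most $2|y|$ rules. Grouping them by rule counts and applying (1) gives an explicit sum. It involves only table entries for words shorter than $y$.

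**Step 2: the table.** If $y$ is unlisted, then $f(A,y)=0$. If $y$ is a listed letter, then $f(A,y)$ is the probability of $A\to y$. Otherwise,
$$f(A,y)=\sum_{A\to BC}\ \sum_{y=y_1y_2}\Pr(A\to BC)\,f(B,y_1)\,f(C,y_2),$$
where $y_1,y_2$ are nonempty. By (W3), each $y_i$ is unlisted, or is short or long for its own ends. So every table entry is an explicit sum in the entries for shorter words. By the same three cases, $f(A,y)$ is an explicit sum in the table for every factor $y$ of $w$.

**Step 3: smooth runs.** Fix $\chi=(\varphi,\psi)$. Let $g_\chi(A,A',\lambda,\rho)$ be the total weight of chains of $\chi$-smooth steps, including their tame side trees, that derive $\lambda A'\rho$ from $A$.

If $\lambda\rho=\varepsilon$, this value is $\mathbf 1[A=A']$. Otherwise, by (W1), it vanishes unless
$$\lambda\in R(\varphi(A),\varphi(A'))\quad\text{and}\quad\rho\in R(\psi(A'),\psi(A)).$$
When these conditions hold, every smooth chain from $A$ to $A'$ with the correct two lengths spells $\lambda$ and $\rho$.

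Take two copies of the grammar from Step 1, recording left and right costs separately. Add a nonterminal $[E]$ for each nonterminal $E$ of $G$, and the rule $[A']\to\varepsilon$ of weight one. Consider each rule $E\to BC$ for which $\varphi(E),\varphi(C)\in\mathcal U$ are rotations of each other and $\psi(E)=\psi(C)$ is defined. Let $[E]$ rewrite to any left filler for $(B,\varphi(E),\varphi(C))$ followed by $[C]$, weighted as in Step 1. Add the mirrored rules for side trees on the right.

Then $g_\chi$ is the total weight of derivations from $[A]$ with cost $(|\lambda|,|\rho|)$. These use at most $2N+1$ rules, so (1) again gives an explicit sum.

**Step 4: skeletons.** Trees with a tame root contribute $f(S,w)$ to $\Lambda$. For the other trees, we sum over descriptions of at most $K$ skeleton nodes. A description gives their ancestor order and, for each node, its rule, its span, its split position, and which children are wild. It has polynomial length.

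From the root, and from each wild child of a skeleton node, a possibly empty smooth run leads to the next skeleton node. The description determines the labels and words of each run. It also determines the current pair $\chi$, by counting the preceding breaks on the same spine.

We keep a description if its spans fit together, every node declared to have no wild child has an unlisted yield, and every declared break fails smoothness for its current pair. Its contribution is the product of the skeleton's rule probabilities, the values $f$ of the skeleton's tame children, and the values $g_\chi$ of the runs.

Every remaining tree counted by $\Lambda$ arises in this way. Conversely, in an assembled tree the lowest skeleton nodes are wild, so all of their ancestors are wild, while all side trees are tame. The scan of Definition 4.3 then recovers exactly the given description. Each tree is counted once, and $\Lambda$ is an explicit sum in the table.

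**Step 5: precision.** We evaluate the table in order of word length, and then $\Lambda$. Each value is stored either as an exact zero or as an approximate logarithm. A nonzero value is at least the smallest positive rule probability raised to the power $8N$, so the integer part of its logarithm has polynomially many bits.

Suppose that the logarithms stored so far have error at most $\eta$. A term contains at most $4N$ table factors, counted with multiplicity, because they account for disjoint nonempty parts of a word of length at most $4N$. We can compute $\log c!$ within $2^{-s}$ in time polynomial in $s$ and $\log c$, directly when $c\le s$ and by Stirling's series otherwise. Hence we can recognize zero terms exactly, and compute the logarithm of any other term within $4N\eta+2^{-s}$.

Use the oracle to test whether some term is nonzero, and if so to find the largest approximate logarithm by binary search. Divide all approximate terms by the largest, round them to polynomially many bits, and add them with the #P oracle. The scaled sum is at least one before rounding, so this gives the logarithm of the explicit sum within $4N\eta+O(2^{-s})$.

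After $T=O(1+n|\mathcal U|^2)$ evaluations, the error is $O((4N)^T2^{-s})$. Since $\Lambda\le1$, taking $s=t+O(TL)$ gives the required accuracy in polynomial time. ∎
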